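\documentclass{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\ord}{\mathrm{ord}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Aut}{\mathrm{Aut}}

\begin{document}

\title{Equitable and neutral tie-breaking for a fixed set of alternatives and almost all committee sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent By a theorem of Moulin, $h$ individuals can select a single winner among $n$ alternatives in an efficient, anonymous and neutral way only if $\gcd(h,n!)=1$. We relax anonymity to equity, that is, to invariance under a transitive group of permutations of the individuals. We prove that, for every fixed $n$ and every $h$ in a set of natural density one, each anonymous and neutral social choice correspondence has an equitable and neutral resolute refinement. The refinement can be taken immune to the reversal bias if the correspondence is. For almost all even $h$, the same holds for all $n\le(\log h)^c$, where $c>0$ is an absolute constant. In terms of groups, we show that, for fixed $n$, almost every integer is the degree of a solvable transitive group with no fixed-point-free element of $p$-power order for any prime $p\le n$. The proof rests on a bound for the number of nowhere-zero words in certain irreducible cyclic codes.
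\end{abstract}

\section{Introduction}

Suppose that each of the $h\ge2$ members of a committee ranks $n\ge2$ alternatives, and that a social choice correspondence ({\sc scc}) turns these rankings into a nonempty set of winners. The usual {\sc scc}s are efficient, anonymous and neutral, but they allow ties. A committee that needs exactly one winner must pass to a resolute refinement, and would like to do so without favouring any member or any alternative.

Moulin (1983) showed that this is seldom possible: an efficient, anonymous, neutral and resolute {\sc scc} exists if and only if $\gcd(h,n!)=1$. Every even $h$ is excluded, and the surviving sizes have density $\prod_{p\le n}(1-1/p)$, which tends to zero as $n$ grows. Bubboloni and Gori (2016) recover existence by splitting the committee into subcommittees and asking for anonymity only inside each of them. Members of different subcommittees, such as a president and an ordinary member, may then have different powers. Xia (2022) takes another route, and keeps the two symmetries at the profiles where they can be kept.

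Anonymity, however, asks for more than equal treatment of the members. Following Bartholdi et al.\ (2021), call a {\sc scc} \emph{equitable} if the permutations of the individuals that never affect its outcome form a transitive group. Any two members then have interchangeable roles, and so they have the same power under any index that does not depend on their names. We ask when ties can be broken in an equitable and neutral way.

Our main result is that, for each fixed $n$, this can be done for every anonymous and neutral {\sc scc} and for a set of committee sizes of density one (Theorem \ref{main}). For almost all even $h$, the number of alternatives may even be as large as a fixed power of $\log h$ (Theorem \ref{even}). If the group is required to be primitive, for instance doubly transitive, the density for efficient rules falls back to Moulin's (Proposition \ref{primitive}).

The theory of regular subgroups of Bubboloni and Gori (2015, 2016) reduces the question to finding a transitive group of degree $h$ in which, for every prime $p\le n$, all elements of $p$-power order have fixed points. For $n=2$ this is the problem of fair games of Isbell (1960). It was studied further by Cameron et al.\ (1989), who also considered odd $p$; see Harper (2026) for a survey, and Dhar et al.\ (2026) for weaker notions of fairness with two alternatives. Isbell's conjecture, and its version for odd $p$, predict that degree $p^ab$ is impossible when $b$ is fixed and $a$ is large. We do not address that conjecture. Our theorem settles the opposite regime, where $a$ is fixed and $b$ is typical.

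The closest constructions are those of Cameron et al.\ (2019) and Aaronson et al.\ (2021). They use cyclic codes over $\F_p$ in which every word has a zero coordinate; see also Li and Yuan (2026) and Wang and Shi (2026). For $p=2$ and $p=3$ such codes are plentiful, because all weights can be made divisible by $p$, and this is enough to obtain Theorem \ref{main} for $n\le4$. For general $p$, the constructions of Cameron et al.\ (2019), and one of Spiga reported there, need special lengths such as $(p^{kr}-1)/(p^k-1)$. For $p\ge5$ we know of no earlier construction reaching a set of degrees of density one, even for the single prime $p$.

We proceed in two steps. First, we show that an irreducible cyclic code has very few nowhere-zero words if its length has about $\log p$ suitable prime factors (Theorem \ref{few}). Second, we eliminate the remaining words by twisting with a field automorphism, which replaces the cyclic group by a metacyclic one. The first step uses additive energy and entropy. Lemma \ref{oneletter} is a simple relative of the entropy inverse theorems of Tao (2010), and its extension to many coordinates is in the spirit of Kane and Tao (2017). The second step recalls the random dihedral codes of Bazzi and Mitter (2006).

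\section{Preliminary definitions and facts}

\subsection{Groups and permutations}

All groups are finite, $S_m$ is the symmetric group on $\{1,\dots,m\}$, and $\Z_m$ is the cyclic group of order $m$. The letters $p$, $q$ and $\ell$ denote primes. A \emph{$p$-element} is an element whose order is a power of $p$.

A permutation group is \emph{$n$-admissible} if, for every $p\le n$, each of its $p$-elements has a fixed point. By taking powers, this is the same as saying that no element has all its cycle lengths divisible by one prime $p\le n$. We denote by $\mathcal E_n$ the set of degrees of transitive $n$-admissible groups. Clearly $\mathcal E_{n+1}\subseteq\mathcal E_n$.

\subsection{Preference profiles and social choice correspondences}

The individuals are $1,\dots,h$ and the alternatives are $1,\dots,n$, where $h,n\ge2$. A linear order on the alternatives is identified with the permutation that sends each rank to the alternative holding it. A \emph{profile} is thus an element $P$ of $(S_n)^h$. Let $\rho_0\in S_n$ be given by $\rho_0(r)=n+1-r$, and let $\Omega=\{id,\rho_0\}$. The group $G=S_h\times S_n\times\Omega$ acts on profiles by
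\[
P^{(\varphi,\psi,\rho)}_i=\psi P_{\varphi^{-1}(i)}\rho .
\]

A {\sc scc} $C$ assigns a nonempty set $C(P)$ of alternatives to each profile. It is \emph{resolute} if $C(P)$ is always a singleton, and it is a \emph{refinement} of $C'$ if $C(P)\subseteq C'(P)$ for all $P$. Put
\[
\Aut(C)=\{\varphi\in S_h: C(P^{(\varphi,id,id)})=C(P)\mbox{ for all }P\}.
\]
We call $C$
\begin{itemize}
\item[-] \emph{efficient} if it never selects an alternative that everybody ranks below one and the same other alternative;
\item[-] \emph{anonymous} if $\Aut(C)=S_h$, and \emph{equitable} if $\Aut(C)$ is transitive;
\item[-] \emph{neutral} if $C(P^{(id,\psi,id)})=\psi C(P)$ for all $P$ and $\psi$;
\item[-] \emph{immune to the reversal bias} if $C(P^{(id,id,\rho_0)})\ne C(P)$ whenever $|C(P)|=1$.
\end{itemize}

\subsection{Arithmetical facts}

Logarithms are natural. A property holds for \emph{almost all} integers in a set if the exceptions have natural density zero. For $b$ coprime to $p$, we write $\ord_b(p)$ for the multiplicative order of $p$ modulo $b$. We use three classical facts.

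\begin{itemize}
\item[(N1)] For fixed $p$ and $q$, the primes $\ell\equiv1\pmod q$ modulo which $p$ is not a $q$-th power have density $1/q$ among the primes. This is Chebotarev's theorem for the splitting field of $X^q-p$. For such $\ell$ we have $q\mid\ord_\ell(p)$.
\item[(N2)] For fixed $A$, the number of primes up to $t$ in a reduced class modulo $m\le(\log t)^A$ is $(1+o(1))\,t/(\phi(m)\log t)$, uniformly in $m$ and in the class. This follows from the Siegel--Walfisz theorem.
\item[(N3)] Let $h$ be uniform in $\{1,\dots,x\}$, and let $\log z=o(\log x)$. The joint law of the events $\ell\mid h$, for $\ell\le z$, is at total variation distance $o(1)$ from that of independent events with probabilities $1/\ell$. This is Kubilius's fundamental lemma (Elliott, 1979, Chapter 3).
\end{itemize}

\section{Main problem and results}

Our point of comparison is the following theorem of Moulin (1983).

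\begin{theorem}\label{moulin}
An efficient, anonymous, neutral and resolute {\sc scc} exists if and only if $\gcd(h,n!)=1$.
\end{theorem}

\noindent{\bf Main problem.} {\it Find the pairs $(h,n)$ for which every anonymous and neutral {\sc scc} has a resolute refinement that is equitable and neutral.}
\vspace{2mm}

The argument behind the necessity part of Theorem \ref{moulin} gives a restriction at once.

\begin{lemma}\label{necessary}
If $C$ is efficient, neutral and resolute, then $\Aut(C)$ is $n$-admissible.
\end{lemma}

\begin{proof}
Suppose that $p\le n$ divides all cycle lengths of some $\varphi\in\Aut(C)$, and let $\psi=(1\,2\cdots p)$. We can choose powers $P_1,\dots,P_h$ of $\psi$ with $P_{\varphi(i)}=\psi P_i$ for all $i$. Then $P^{(\varphi,\psi,id)}=P$, so the winner at $P$ is fixed by $\psi$ and lies outside $\{1,\dots,p\}$. Everybody prefers alternative $1$ to it, against efficiency.
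\end{proof}

This is the only restriction. The next proposition is derived from the work of Bubboloni and Gori in Section \ref{sec-regular}.

\begin{proposition}\label{criterion}
The following are equivalent:
\begin{itemize}
\item[(i)] $h\in\mathcal E_n$;
\item[(ii)] there exists an efficient, equitable, neutral and resolute {\sc scc};
\item[(iii)] every anonymous and neutral {\sc scc} has an equitable and neutral resolute refinement, which can be chosen immune to the reversal bias if the given {\sc scc} is.
\end{itemize}
\end{proposition}

We can now state the two main results. Their proofs are in Section \ref{sec-appl}.

\begin{theorem}\label{main}
Fix $n\ge2$. Almost every $h$ is the degree of a solvable transitive $n$-admissible group. In particular, the statements of Proposition \ref{criterion} hold for almost all $h$.
\end{theorem}

For even $h$, Theorem \ref{moulin} rules out even two alternatives. Equity typically allows many.

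\begin{theorem}\label{even}
There is an absolute constant $c>0$ such that, for almost all even $h$, the statements of Proposition \ref{criterion} hold for every $n$ with $2\le n\le(\log h)^c$.
\end{theorem}

Infinitely many exceptions are unavoidable. Every transitive group of degree $h\ge2$ has a fixed-point-free $p$-element for some $p$ (Fein et al., 1981), and this $p$ divides $h$. Hence $h\notin\mathcal E_n$ when no prime factor of $h$ exceeds $n$. Moreover, transitivity cannot be strengthened to primitivity.

\begin{proposition}\label{primitive}
Fix $n\ge2$. The sizes $h$ that admit an efficient, neutral and resolute {\sc scc} $C$ with $\Aut(C)$ primitive have density $\prod_{p\le n}(1-1/p)$.
\end{proposition}

\begin{proof}
For almost all $h$, every primitive group of degree $h$ contains the alternating group (Cameron et al., 1982). If $h\ge4$ and $p\mid h$, the alternating group has a fixed-point-free $p$-element: take $h/p$ disjoint $p$-cycles, and merge two of them into a $4$-cycle if $p=2$ and $h/2$ is odd. Now apply Lemma \ref{necessary} and Theorem \ref{moulin}.
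\end{proof}

\section{General theory}

\subsection{Regular subgroups}\label{sec-regular}

Let $U\le G$. A {\sc scc} $C$ is \emph{$U$-consistent} if, for every $P$ and every $(\varphi,\psi,\rho)\in U$, the set $C(P^{(\varphi,\psi,\rho)})$ equals $\psi C(P)$ when $\rho=id$, and differs from $\psi C(P)$ when $\rho=\rho_0$ and $|C(P)|=1$. The group $U$ is \emph{regular} if for each $P$ there is a conjugate $\psi_*$ of $\rho_0$ such that every element of $U$ fixing $P$ has the form $(\varphi,id,id)$ or $(\varphi,\psi_*,\rho_0)$. Bubboloni and Gori (2016, Theorem 15) prove that, when $U$ is regular, every $U$-consistent {\sc scc} has a $U$-consistent resolute refinement.

\begin{proof}[Proof of Proposition \ref{criterion}]
Applying (iii) to the Borda {\sc scc} gives (ii), and Lemma \ref{necessary} shows that (ii) implies (i). Assume (i), and let $V\le S_h$ be transitive and $n$-admissible. It suffices to show that $V\times S_n\times\Omega$ is regular. Indeed, its subgroup $V\times S_n\times\{id\}$ is then regular too, and the quoted theorem for these two groups gives (iii).

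If $(\varphi,\psi,id)$ fixes $P$, then $P_{\varphi(i)}=\psi P_i$ for all $i$. So the order of $\psi$ divides all cycle lengths of $\varphi$. Its prime factors are at most $n$, whence $\psi=id$.

If $(\varphi,\psi,\rho_0)$ and $(\varphi',\psi',\rho_0)$ fix $P$, then so does their product, and $\psi\psi'=id$. Thus all such elements share the same $\psi$, and $\psi^2=id$. Since $n\ge2$, the permutation $\varphi$ has a cycle of odd length. For $i$ in that cycle we get $P_i=\psi P_i\rho_0$, so $\psi$ is conjugate to $\rho_0$.
\end{proof}

\subsection{Construction of admissible groups}

Call a group $T$ \emph{$p$-covering} if there are a finite $\F_pT$-module $W$ and a nonzero linear form $\lambda$ on $W$ such that every $a\in W$ satisfies $\lambda(ta)=0$ for some $t\in T$. This is the hyperplane case of the covering subspaces of Cameron et al.\ (2019). A group with a $p$-covering quotient is $p$-covering. For odd $\ell$ the group $\Z_\ell$ is $2$-covering, because each vector of even weight in $\F_2^\ell$ has a zero coordinate.

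Call a pair $(m,T)$ \emph{$n$-realizable} if some set of size $m$ carries a solvable transitive $n$-admissible group together with a free right action of $T$ commuting with it. The pair $(1,1)$ is $n$-realizable, and $T$ may always be replaced by a subgroup. The next lemma puts the construction of Cameron et al.\ (2019) in a form that can be iterated.

\begin{lemma}\label{build}
\begin{itemize}
\item[(i)] Let $(m,T)$ be $n$-realizable, and let $T$ act on an abelian group $A$ of order coprime to $n!$. Then $(m|A|,A\rtimes T)$ is $n$-realizable.
\item[(ii)] Let $(m,T\times T')$ be $n$-realizable and let $w$ be squarefree. If $T$ is $p$-covering for every $p\mid w$, then $(mw,\Z_w\times T')$ is $n$-realizable.
\end{itemize}
\end{lemma}

\begin{proof}
Let the given pair be realized by the group $V$ on the set $X$.

(i) Consider the functions $u:X\to A$ with $u(xt)=t^{-1}u(x)$ for all $x\in X$ and $t\in T$. They form an abelian group, stable under composition with $V$. As $T$ acts freely, the value of $u$ at a given point is arbitrary. Hence the permutations
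\[
(x,a)\mapsto(\varphi(x),a+u(x)),\qquad\varphi\in V,
\]
form a solvable transitive group on $X\times A$. They commute with the free right action $(x,a)\cdot(a't)=(xt,t^{-1}(a+a'))$ of $A\rtimes T$.

Suppose that such a permutation is a $p$-element, with $p\le n$. Then $\varphi$ is a $p$-element and fixes some $x$. On $\{x\}\times A$ the permutation is a translation of $p$-power order, so it is trivial there.

(ii) For $p\mid w$, choose $W_p$ and $\lambda_p$ as in the definition of a $p$-covering group. Let $W=\bigoplus_pW_p$, with $T'$ acting trivially, and let $\lambda=(\lambda_p)_p$. This maps $W$ onto $\prod_p\F_p=\Z_w$. Consider the functions $u:X\to W$ with $u(xt)=t^{-1}u(x)$ for all $t\in T\times T'$. As before, the permutations
\[
(x,y)\mapsto(\varphi(x),y+\lambda(u(x))),\qquad\varphi\in V,
\]
form a solvable transitive group on $X\times\Z_w$. It commutes with the free action in which $T'$ moves the first coordinate and $\Z_w$ translates the second.

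Suppose that such a permutation is a $p$-element, with $p\le n$. Then $\varphi$ fixes some $x$, and hence fixes $xt$ for every $t\in T$. On $\{xt\}\times\Z_w$ the permutation is the translation by $\lambda(t^{-1}u(x))$. This has $p$-power order, so its components at primes other than $p$ vanish. If $p\mid w$, we can choose $t$ so that the component at $p$ vanishes as well.
\end{proof}

By (i), factors coprime to $n!$ can be added to the degree freely. By (ii), a factor $p\le n$ can be added once a $p$-covering group is available. We therefore need $p$-covering groups whose orders divide a typical integer.

\subsection{Nowhere-zero words of irreducible cyclic codes}

Fix $p$, and let $b$ be squarefree and coprime to $p$. Let $\mu_b$ be the group of $b$-th roots of unity in $\overline{\F}_p$, and let $K_b=\F_p(\mu_b)$. This field has degree $\ord_b(p)$ over $\F_p$. Define
\[
D_b=\{a\in K_b:\Tr_{K_b/\F_p}(az)\ne0\mbox{ for all }z\in\mu_b\}.
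\]
This set indexes the nowhere-zero words of an irreducible cyclic code of length $b$. Note that $D_b=-D_b$ and $0\notin D_b$.

\begin{theorem}\label{few}
There is an absolute constant $c_1\ge1$ with the following property. Suppose that $b$ is squarefree, is coprime to $p$, and has distinct prime divisors $\ell_1,\dots,\ell_r$ such that $r\ge c_1\log p$ and
\begin{equation}\label{chain}
1<\ord_{\ell_1}(p)<\ord_{\ell_1\ell_2}(p)<\dots<\ord_{\ell_1\cdots\ell_r}(p).
\end{equation}
Then $|D_b|\le|K_b|^{1/5}$.
\end{theorem}

An integer $b$ satisfying these hypotheses will be called \emph{$p$-deep}.

The proof compares the cyclic code with a code that involves no arithmetic. For a field $K$, let $\mathcal A_k(K)$ be the space of \emph{arrays} $f:\{1,2,3,4\}^k\to K$ whose sum along each axis-parallel line is zero. In particular $\mathcal A_0(K)=K$. An array is determined by its restriction to any product of $k$ three-element sets. The following bound is proved in the Appendix.

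\begin{proposition}\label{arrays}
There is an absolute constant $c_0$ such that, for every prime $p$ and every $k\ge c_0\log p$, at most $p^{3^k/10}$ arrays in $\mathcal A_k(\F_p)$ are nowhere zero.
\end{proposition}

The comparison needs one fact about linear relations among roots of unity.

\begin{lemma}\label{blocks}
Let $K$ be a finite field of characteristic different from $\ell$, and let $d=[K(\mu_\ell):K]$ satisfy $2\le d<\ell/2$. Then there are a $K$-basis $B\subseteq\mu_\ell$ of $K(\mu_\ell)$, disjoint sets $I_1,I_2\subseteq B$ and a set $J\subseteq\mu_\ell$, with $|I_1|=|I_2|=|J|\ge d/12$, such that the matrix expressing $J$ in the basis $B$ has invertible $J\times I_1$ and $J\times I_2$ blocks.
\end{lemma}

\begin{proof}
Let $\zeta$ generate $\mu_\ell$. Any $d$ consecutive powers of $\zeta$ form a basis, and $\mu_\ell\cap K=\{1\}$. If $d\le12$, take $B=\{1,\zeta,\dots,\zeta^{d-1}\}$ and $J=\{\zeta^d\}$. Since $\zeta^{d-j}\notin K$ for $0\le j<d$, the element $\zeta^d$ has at least two nonzero coordinates, as required.

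Let $d>12$. Put $s=\lfloor d/6\rfloor\ge d/12$ and $m=\lfloor d/2\rfloor$, and set
\[
B_1=\{\zeta^{-m},\dots,\zeta^{-1}\},\qquad B_2=\{1,\dots,\zeta^{d-m-1}\},\qquad B=B_1\cup B_2.
\]
It is enough to find $J\subseteq\mu_\ell$ of size $s$ that is linearly independent modulo the span of $B_1$, and also modulo the span of $B_2$. Then the $J\times B_1$ and $J\times B_2$ blocks both have rank $s$.

The $m$ elements $\zeta^{d-m},\dots,\zeta^{d-1}$ are independent modulo the span of $B_2$. If they have rank at least $s$ modulo the span of $B_1$, we are done. Otherwise the pairs $(f,g)$ of polynomials of degree less than $m$ with
\[
\zeta^df(\zeta)=g(\zeta)
\]
form a space of dimension greater than $m-s$. Any two such pairs satisfy $f\tilde g=\tilde fg$, because the two sides agree at $\zeta$ and have degree less than $d$. So all pairs are polynomial multiples of one coprime pair $(f_0,g_0)$, with $f_0,g_0\ne0$. The dimension bound gives $\deg f_0,\deg g_0<s$.

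Removing powers of $X$, we obtain $\zeta^{d+j}=g_1(\zeta)/f_1(\zeta)$, where $|j|<s$ and $f_1,g_1$ are coprime, of degree less than $s$, with nonzero constant terms. They are not both constant, since $0<d+j<\ell$. Invert this identity if necessary, and raise it to a suitable power. This gives $z\in\mu_\ell$ and coprime polynomials $f,g$ with
\[
z=g(\zeta)/f(\zeta),\qquad f(0)\ne0,\qquad\deg g\le\deg f,\qquad s\le\deg f<2s.
\]

Take $J=\{z,z\zeta,\dots,z\zeta^{s-1}\}$. A linear relation among these elements modulo the span of $B_1$ or of $B_2$ says that $X^agu-fv$ vanishes at $\zeta$. Here $a=m$ or $a=0$ respectively, $\deg v<d-m$, and the coefficients of the relation form the polynomial $u$, of degree less than $s$. Both $X^agu$ and $fv$ have degree less than $d$, so they are equal. As $f$ is coprime to $X^ag$, it divides $u$. Hence $u=0$.
\end{proof}

Let $M(b,k)$ be the number of arrays in $\mathcal A_k(K_b)$ with all values in $D_b$. If $a\in D_b$, then $x\mapsto(-1)^{x_1+\dots+x_k}a$ is such an array. So, when $D_b\ne\varnothing$, we may define
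\[
e(b,k)=\frac{\log M(b,k)}{3^k\log|K_b|}\in[0,1].
\]
Three parallel slices determine an array. Therefore $M(b,k+1)\le M(b,k)^3$, that is,
\begin{equation}\label{mono}
e(b,k+1)\le e(b,k).
\end{equation}

\begin{lemma}\label{compare}
Let $\ell\nmid pb$ and $D_{b\ell}\ne\varnothing$. Then $D_b\ne\varnothing$, and $e(b\ell,k)\le e(b,k)$ for all $k\ge0$. If moreover $d=[K_{b\ell}:K_b]$ satisfies $2\le d<\ell/2$, then
\begin{equation}\label{recursion}
e(b\ell,k)\le\tfrac78\,e(b,k)+\tfrac18\,e(b,k+1).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the set counted by $M(b,k)$, and let $f$ be counted by $M(b\ell,k)$. For $z\in\mu_\ell$, put $f_z=\Tr_{K_{b\ell}/K_b}(zf)$. By transitivity of the trace, $f_z\in\mathcal S$. Moreover $f$ is determined by the arrays $f_z$ with $z$ in a basis. Thus $M(b\ell,k)\le|\mathcal S|^d$, which proves the first two claims.

Now take $B,I_1,I_2,J$ from Lemma \ref{blocks} with $K=K_b$, and let $s=|J|$. Fix $f_z$ for $z\in B\setminus(I_1\cup I_2)$, in one of at most $|\mathcal S|^{d-2s}$ ways. The tuples $u=(f_z)_{z\in I_1}$ and $v=(f_z)_{z\in I_2}$ lie in $\mathcal S^s$ and satisfy
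\begin{equation}\label{triple}
A_1u+A_2v+w_0=(f_z)_{z\in J}\in\mathcal S^s,
\end{equation}
where $A_1,A_2$ are invertible matrices over $K_b$ and $w_0$ is fixed.

For $w\in\mathcal A_k(K_b)^s$, let $Q(w)$ and $R(w)$ count the pairs $(u,v)\in\mathcal S^s\times\mathcal S^s$ with $A_1u+A_2v=w$ and with $u-v=w$, respectively. By the Cauchy--Schwarz inequality,
\[
\sum_wQ(w)^2=\sum_wR(A_1^{-1}w)R(A_2^{-1}w)\le\sum_wR(w)^2=M(b,k+1)^s.
\]
The last equality holds because $\mathcal S=-\mathcal S$ and $M(b,k+1)$ counts the quadruples in $\mathcal S^4$ with zero sum. By Cauchy--Schwarz again, \eqref{triple} has at most $|\mathcal S|^{s/2}M(b,k+1)^{s/2}$ solutions. Hence
\[
M(b\ell,k)\le M(b,k)^{d-3s/2}\,M(b,k+1)^{s/2}.
\]
This says that $e(b\ell,k)\le(1-\gamma)e(b,k)+\gamma e(b,k+1)$, where $\gamma=3s/(2d)\ge1/8$. Together with \eqref{mono}, it gives \eqref{recursion}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{few}]
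We may assume that $D_b\ne\varnothing$. Starting from $1$, adjoin $\ell_1,\dots,\ell_r$ in order, and then the other prime factors of $b$. By \eqref{chain}, the degree $d$ of the extension at the step $\ell_i$ is at least $2$, and it divides $\ell_i-1$.

The equality $d=\ell_i-1$ occurs at most once. Indeed, it forces the cardinality of the current field to be a nonsquare modulo $\ell_i$, while after that step all the fields have even degree over $\F_p$. So \eqref{recursion} applies to at least $r-1$ steps. Using the weaker inequality of Lemma \ref{compare} at the other steps, we get
\[
e(b,0)\le\mathbb E\,e(1,Y),
\]
where $Y$ is binomial with parameters $r-1$ and $1/8$. By Proposition \ref{arrays}, the right side is at most $1/10+\Pr(Y<c_0\log p)$. By Chebyshev's inequality this is at most $1/5$ if $c_1$ is large enough. Finally, $M(b,0)=|D_b|$.
\end{proof}

\subsection{Existence of $p$-covering groups}

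\begin{theorem}\label{twist}
Let $b$ be $p$-deep, and let $\sigma$ be a nontrivial automorphism of $K_b$. Then $\mu_b\rtimes\langle\sigma\rangle$ is $p$-covering.
\end{theorem}

\begin{proof}
The group acts $\F_p$-linearly on $K_b$, with $\mu_b$ acting by multiplication. The fixed field of $\sigma$ has at most $|K_b|^{1/2}$ elements. So $\sigma(\beta)/\beta$ takes more than $|K_b|^{1/2}$ values as $\beta$ ranges over $K_b^\times$. By Theorem \ref{few}, at most $|K_b|^{2/5}$ elements are quotients of two elements of $D_b$. Choose $\beta$ such that $\sigma(\beta)/\beta$ is not one of these quotients, and put $\lambda(a)=\Tr_{K_b/\F_p}(\beta a)$.

For every $a\in K_b$, at least one of $\beta a$ and $\sigma(\beta)a$ lies outside $D_b$. In the first case, $\lambda(za)=0$ for some $z\in\mu_b$. In the second case, for some $z\in\mu_b$,
\[
\lambda(\sigma^{-1}(za))=\Tr_{K_b/\F_p}(\sigma(\beta)za)=0.\qedhere
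\]
\end{proof}

\begin{corollary}\label{step}
Let $(m,\Z_q\times T')$ be $n$-realizable. Let $b$ be $p$-deep and coprime to $n!$, and suppose that $q\mid\ord_b(p)$. Then $(mbp,T')$ is $n$-realizable.
\end{corollary}

\begin{proof}
Let $\Z_q$ act on $\mu_b$ through an automorphism of $K_b$ of order $q$. By Lemma \ref{build}(i), the pair $(mb,(\mu_b\rtimes\Z_q)\times T')$ is $n$-realizable. Now apply Theorem \ref{twist} and Lemma \ref{build}(ii).
\end{proof}

\section{Some applications}\label{sec-appl}

\subsection{Proof of Theorem \ref{main}}

\begin{lemma}\label{greedy}
To every finite sequence of primes, assign a set of primes that is disjoint from it and has divergent sum of reciprocals. Call a sequence allowed if each term lies in the set assigned to the preceding terms. Then, for every $R$, almost every integer is divisible by the product of some allowed sequence of length $R$.
\end{lemma}

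\begin{proof}
We show by induction on $R$ that finitely many allowed sequences suffice, apart from a set of integers of arbitrarily small density. This is clear for $R=0$. Suppose that $m$ sequences of length $R$ suffice apart from density $\varepsilon$. For each of them, choose finitely many allowed next terms $\ell$ with $\prod(1-1/\ell)<\varepsilon/m$. The resulting sequences of length $R+1$ suffice apart from density $2\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix an integer $a\ge1$, and let the list $p_1,\dots,p_u$ contain each prime $p\le n$ exactly $a$ times. For each $i$ in turn, choose the following primes, all greater than $n$ and different from those chosen before:
\begin{itemize}
\item[-] any prime $q_i$;
\item[-] a prime $\ell_0$ with $q_i\mid\ord_{\ell_0}(p_i)$;
\item[-] primes $\ell_1,\dots,\ell_r$, where $r=\lceil c_1\log p_i\rceil$, with $\ell_j>p_i^{\ell_1\cdots\ell_{j-1}}$ for every $j$.
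\end{itemize}
Put $b_i=\ell_0\ell_1\cdots\ell_r$. Since $\ord_{\ell_j}(p_i)>\ell_1\cdots\ell_{j-1}$, condition \eqref{chain} holds. Thus $b_i$ is $p_i$-deep, and $q_i\mid\ord_{b_i}(p_i)$. Each choice is made from a set with divergent sum of reciprocals; for $\ell_0$ this is (N1). By Lemma \ref{greedy}, almost every $h$ is divisible by $\prod_iq_ib_i$ for some such choices.

Take such an $h$, and suppose that $p^{a+1}\nmid h$ for all $p\le n$. If $(m,1)$ is $n$-realizable, then so is $(mq_i,\Z_{q_i})$ by Lemma \ref{build}(i), and hence so is $(mq_ib_ip_i,1)$ by Corollary \ref{step}. Starting from $(1,1)$, apply this once for each prime factor $p\le n$ of $h$, counted with multiplicity, using a different index $i$ each time. We reach a divisor $m$ of $h$ with $h/m$ coprime to $n!$. Lemma \ref{build}(i) then shows that $(h,1)$ is $n$-realizable.

The integers left out have upper density at most $\sum_{p\le n}p^{-a-1}$, and $a$ is arbitrary.
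\end{proof}

\subsection{Proof of Theorem \ref{even}}

When $h$ is even, a single involution can provide the automorphism in Theorem \ref{twist} for many primes at once.

\begin{proof}[Proof of Theorem \ref{even}]
Put $c=1/(40c_1)$. For a large integer $x$, set
\[
n=\lfloor(\log x)^c\rfloor,\quad\xi=\log\log x,\quad z_0=\exp((\log x)^{1/4}),\quad z_1=\exp((\log x)^{3/4}).
\]
It suffices to show that all but $o(x)$ even integers $h\le x$ belong to $\mathcal E_n$. Call the primes in $(z_0,z_1]$ \emph{large}. They exceed $n$, and the sum of their reciprocals is $\xi/2+o(1)$.

Fix $\varepsilon>0$, and let $h$ be uniform in $\{1,\dots,x\}$. We claim that there are integers $2\le y<y'$, depending only on $\varepsilon$, such that the following four properties hold together with probability at least $1-\varepsilon-o(1)$.
\begin{itemize}
\item[(A)] The largest powerful divisor of $h$ is at most $y$, and $h$ has at least $y$ prime factors in $(y,y']$.
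\item[(B)] For all primes $p\le y$ and $q\in(y,y']$, at least $y$ large primes $\ell\mid h$ satisfy $q\mid\ord_\ell(p)$.
\item[(C)] For every odd $p\le n$ dividing $h$, more than $y$ large primes $\ell\mid h$ are such that $\ell\equiv1\pmod4$ and $p$ is not a square modulo $\ell$.
\item[(D)] There are at least $\xi/20$ large primes $\ell_1<\ell_2<\cdots$ dividing $h$ such that $\ell_i\equiv3\pmod4$, $\ell_{i+1}>\ell_i^4$, and $\ord_{\ell_i}(p)>\ell_i^{1/3}$ for all $p\le n$.
\end{itemize}

The reciprocals of the powerful numbers have a convergent sum and those of the primes do not. So we can choose $y$ and then $y'$ to make (A) hold with probability at least $1-\varepsilon-o(1)$. For the other properties we may treat the events $\ell\mid h$ as independent, by (N3). Property (B) then holds with probability $1-o(1)$ by (N1).

By quadratic reciprocity, the primes in (C) fill one quarter of the reduced classes modulo $4p$. By (N2), the large ones have reciprocal sum $(1+o(1))\xi/8$, uniformly in $p\le n$. By Chebyshev's inequality, (C) fails with probability $O(\sum_{p\le n}1/(p\xi))=O(\log\xi/\xi)$.

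For (D), the range of large primes contains $\xi/(2\log8)+O(1)$ intervals of the form $(\exp(8^i),\exp(2\cdot8^i)]$. Independently of the others, each contains a prime $\ell\equiv3\pmod4$ dividing $h$ with probability $1-2^{-1/2}+o(1)$. Hence at least $\xi/20$ of them do, with probability $1-o(1)$. It remains to consider the orders. A prime $\ell\le t$ with $\ord_\ell(p)\le\ell^{1/3}$ for some $p\le n$ divides $\prod_{p\le n}\prod_{j\le t^{1/3}}(p^j-1)$. So there are $O(n^2t^{2/3})$ such primes, and the large ones have reciprocal sum $O(n^2z_0^{-1/3})=o(1)$. This proves the claim.

Now let $h$ be even and satisfy (A)--(D), with $x$ large. In (D) we have $\ell_1\cdots\ell_{i-1}<\ell_i^{1/3}$. Hence, for every $p\le n$, any product of at least $c_1\log p$ distinct primes from (D) is $p$-deep.

Let $w$ be the product of the odd primes $p\le n$ that divide $h$ exactly once. By (A), the part of $h$ composed of primes up to $n$ is $2wp_1\cdots p_u$, for some primes $p_i$ with $p_1\cdots p_u\le y$. We make the following choices.
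\begin{itemize}
\item[-] By (A), choose distinct primes $q_1,\dots,q_u\in(y,y']$ dividing $w$.
\item[-] Choose pairwise coprime squarefree integers $b_1,\dots,b_u$, where $b_i$ is the product of one prime from (B) for $(p_i,q_i)$ and of $\lceil c_1\log y\rceil$ primes from (D). Then $b_i$ is $p_i$-deep and $q_i\mid\ord_{b_i}(p_i)$.
\item[-] Choose one more prime $\ell_*$ from (D), and let $b$ be the product of the primes from (D) that are still unused. There are at least $\xi/40\ge c_1\log n$ of them, so $b$ is $p$-deep for all $p\le n$.
\item[-] For each $p\mid w$, choose a prime $\ell(p)$ from (C) that divides no $b_i$. Let $L$ be the least common multiple of these primes.
\end{itemize}

Let $T=(\Z_b\times\Z_L)\rtimes\Z_2$, where the involution centralizes $\Z_b$ and inverts $\Z_L$. For $p\mid w$, the number $\ord_{\ell(p)}(p)$ is divisible by $4$ and $\ord_b(p)$ is not. So the automorphism $\sigma$ of order $2$ of $K_{b\ell(p)}$ fixes $\mu_b$ pointwise and inverts $\mu_{\ell(p)}$. Thus $T$ maps onto $\mu_{b\ell(p)}\rtimes\langle\sigma\rangle$, and $T$ is $p$-covering by Theorem \ref{twist}.

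Recall that $\Z_{\ell_*}$ is $2$-covering. Using the two parts of Lemma \ref{build} alternately, we find that
\[
(\ell_*,\Z_{\ell_*}),\qquad(2\ell_*,\Z_2),\qquad(2\ell_*bL,T),\qquad(2\ell_*bLw,\Z_w)
\]
are $n$-realizable. Replace $\Z_w$ by its subgroup $\Z_{q_1}\times\dots\times\Z_{q_u}$, and apply Corollary \ref{step} $u$ times. We reach the degree $2\ell_*bLw\prod_ib_ip_i$. It divides $h$, and the quotient is coprime to $n!$. By Lemma \ref{build}(i), $h\in\mathcal E_n$. Since $\varepsilon$ is arbitrary, the theorem follows.
\end{proof}

\subsection{The Borda and Copeland {\sc scc}s}

A resolute {\sc scc} is \emph{monotonic} if the winner still wins after one individual moves it up by one rank.

\begin{corollary}\label{classical}
Let $h\in\mathcal E_n$; for fixed $n$, this is the case for almost all $h$. Then the Borda and the Copeland {\sc scc}s have resolute refinements that are efficient, equitable, neutral, monotonic and immune to the reversal bias. The second of these selects the Condorcet winner whenever there is one.
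\end{corollary}

\begin{proof}
Let $C$ be either the Borda {\sc scc}, or the {\sc scc} that selects the Copeland winners of highest Borda score. In both cases $C$ is efficient, anonymous and neutral. Normalize both kinds of scores to sum to zero, so that reversing a profile changes their signs. A unique Borda winner has positive score, so it does not win at the reversed profile. If an alternative is a Copeland winner both at a profile and at its reversal, then all Copeland scores vanish, and $C$ agrees with the Borda {\sc scc} at both. Hence $C$ is immune to the reversal bias, and Proposition \ref{criterion}(iii) applies.

If $x\in C(P)$ and $P'$ is obtained by moving $x$ up in one ranking, then the Borda score of $x$ increases and its Copeland score does not decrease. No score of another alternative increases. So $C(P')=\{x\}$, and every resolute refinement of $C$ is monotonic.
\end{proof}

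\subsection{Ten and thirty-three individuals}

The sizes produced by Theorem \ref{few} are very large, but Lemma \ref{build} also covers some small committees through classical codes.

Seat ten individuals in five pairs around a table. Let $V$ be generated by the rotations that move pairs to pairs, and by the permutations that swap the two members in an even number of pairs. This group is transitive of order $80$, and each of its $2$-elements leaves some pair untouched. Thus $10\in\mathcal E_4$. Corollary \ref{classical} therefore applies to ten individuals and up to four alternatives, although Moulin's condition fails.

Since $\ord_{11}(3)=5$ is odd, the irreducible ternary cyclic codes of length $11$ and dimension $5$ are self-orthogonal. Their weights are divisible by $3$, so every word has a zero coordinate and $\Z_{11}$ is $3$-covering. Lemma \ref{build} gives $33\in\mathcal E_{10}$.

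\appendix

\section{Appendix}

We prove Proposition \ref{arrays}. We write $\Ent$ for Shannon entropy. An $\F_p$-valued random variable is called \emph{wide} if it takes more than $p/2$ values with positive probability.

\begin{lemma}\label{oneletter}
For every $\varepsilon>0$ there is $\delta\in(0,1]$, independent of $p$, with the following property. Let $Y_1,\dots,Y_4$ be $\F_p$-valued random variables with zero sum. Let $\eta$ be the average of their entropies, and let $\nu$ be the number of wide ones. Then
\[
\Ent(Y_1,\dots,Y_4)\le3\eta-\delta\Big(\frac{\eta}{\log p}-\varepsilon-\nu\Big).
\]
\end{lemma}

\begin{proof}
Put $\Delta=3\eta-\Ent(Y_1,\dots,Y_4)$. Any three of the variables determine the fourth. So $\Delta$ is the average, over the four triples, of the relative entropy of the law of the triple with respect to the product of its marginals. In particular $\Delta\ge0$. Since $\eta\le\log p$, it suffices to show that $\nu=0$ and $\Delta<\delta$ imply $\eta\le\varepsilon\log p$.

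Choose $\theta\in(0,1/12]$ so small that, for every $p$, a variable taking one value with probability at least $1-\theta$ has entropy at most $\varepsilon\log p$. Put $\delta=\theta^4/8$. Let $\pi_i$ be the law of $Y_i$, and let $A_i$ be a smallest set with $\pi_i(A_i)\ge1-\theta$. Relabel the variables so that $A_3$ is the largest of these sets.

By Pinsker's inequality, the law of each triple is within total variation distance $\theta^2/2$ of the product of its marginals. Let $D(t)$ be the distance between the laws of $Y_1$ and $-t-Y_2$. The triple $(Y_1,Y_3,Y_4)$ equals $(-Y_2-Y_3-Y_4,Y_3,Y_4)$, so the triangle inequality gives
\[
\sum_{y_3,y_4}\pi_3(y_3)\pi_4(y_4)D(y_3+y_4)\le\theta^2.
\]
By Markov's inequality, for some $y_4$ the set $B=\{y:D(y+y_4)\le\theta\}$ has $\pi_3(B)\ge1-\theta$. In particular $|B|\ge|A_3|\ge|A_1|$.

For $t\in B-B$, the laws of $Y_1$ and $Y_1-t$ are at distance at most $2\theta$. Hence $\pi_1(A_1+t)\ge1-3\theta\ge3/4$. Since $\sum_{t\in\F_p}\pi_1(A_1+t)=|A_1|\le p/2$, we obtain
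\[
|B-B|\le\tfrac43|A_1|\le\min\{\tfrac43|B|,\tfrac23p\}.
\]
The Cauchy--Davenport inequality $|B-B|\ge\min\{p,2|B|-1\}$ now forces $|B|=1$. So every $A_i$ is a singleton, and $\eta\le\varepsilon\log p$.
\end{proof}

\begin{lemma}\label{decay}
Let $\varepsilon,\delta$ be as in Lemma \ref{oneletter}, and put $\kappa=1-\delta/(3\log p)$. Let $f$ be a random element of $\mathcal A_k(\F_p)$, and let $\tau$ be the proportion of points $z$ at which $f(z)$ is wide. Then
\[
\Ent(f)\le(\kappa^k+\varepsilon+4\tau)\,3^k\log p.
\]
\end{lemma}

\begin{proof}
We use induction on $k$; the case $k=0$ is clear. Let $f_1,\dots,f_4\in\mathcal A_{k-1}(\F_p)$ be the slices of $f$ along the last axis, and let $\nu_z$ be the number of wide variables among $f_1(z),\dots,f_4(z)$. Let $I$ be a product of $k-1$ three-element sets. Reveal the quadruples $(f_1(z),\dots,f_4(z))$ for $z\in I$ one at a time, and apply Lemma \ref{oneletter} to each conditional law. Conditioning does not enlarge supports, and on average it does not increase entropy. So the chain rule gives
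\[
\Ent(f)\le\frac{3\kappa}4\sum_{i=1}^4\Ent(f_i)+\delta\sum_{z\in I}(\varepsilon+\nu_z).
\]
The average of the last term over all choices of $I$ is
\[
\delta\,3^{k-1}(\varepsilon+4\tau)=(1-\kappa)(\varepsilon+4\tau)\,3^k\log p.
\]
The proportions of wide points in the four slices have average $\tau$. So, by induction, the first term is at most $\kappa(\kappa^{k-1}+\varepsilon+4\tau)3^k\log p$. Adding the two bounds completes the proof.
\end{proof}

It remains to show that, given a small amount of extra information, most entries of a random nowhere-zero array are not wide.

\begin{proof}[Proof of Proposition \ref{arrays}]
Put $\varepsilon=1/50$ and $t=199$, and take $\kappa$ from Lemma \ref{decay}. Choose the least $k_2$, and then the least $j$, such that
\begin{equation}\label{param}
\kappa^{k_2}\le\varepsilon,\qquad tp\,(4/3)^{k_2}2^{-j}\le\varepsilon.
\end{equation}
Both are $O(\log p)$, with absolute implied constants. Write $k=k_1+k_2$. Call $x\in\{1,2,3\}^{k_1}$ \emph{typical} if it has at least $j$ coordinates equal to $3$ and at least $tj$ coordinates in $\{1,2\}$. If $c_0$ is large enough and $k\ge c_0\log p$, then by Chebyshev's inequality the proportion of atypical points is at most $\varepsilon$.

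Let $f$ be uniformly distributed on the nowhere-zero arrays. Write its entries as $f(x,z)$, with $x\in\{1,2,3,4\}^{k_1}$ and $z\in\{1,2,3,4\}^{k_2}$. We must show that $\Ent(f)\le3^k(\log p)/10$.

For typical $x$, define $j$-dimensional cubes $Q_0(x),\dots,Q_t(x)$ through $x$ as follows. In $Q_0(x)$, the first $j$ coordinates at which $x$ equals $3$ vary over $\{3,4\}$. Divide the first $tj$ coordinates at which $x$ lies in $\{1,2\}$ into $t$ consecutive groups of size $j$. In $Q_i(x)$, for $i\ge1$, the coordinates of the $i$-th group vary over $\{1,2\}$. Writing $\mathrm{dist}$ for Hamming distance, put
\[
A_i(x,z)=\{(-1)^{\mathrm{dist}(x,y)}f(y,z):y\in Q_i(x)\}\subseteq\F_p\setminus\{0\}.
\]
Each of these sets contains $f(x,z)$.

Let $\Sigma$ be the family of all the sets $A_i(x,z)$ with $i\ge1$. For fixed $i\ge1$, the cubes $Q_i(x)$ partition the typical points into at most $3^{k_1}2^{-j}$ parts. Two points of the same cube give the same set, up to a known sign. Hence, by \eqref{param},
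\begin{equation}\label{side}
\Ent(\Sigma)\le t\,3^{k_1}2^{-j}4^{k_2}\,p\log2\le\varepsilon\,3^k\log p.
\end{equation}

For typical $x$, call $(x,z)$ \emph{exceptional} if $|A_0(x,z)|\le p/2$ and $|A_i(x,z)|>p/2$ for all $i\ge1$. The law of $f$ is invariant under permutations of the axes, and under permutations of the four symbols on any axis. For each $i$, one such symmetry fixes $x$, exchanges $Q_0(x)$ with $Q_i(x)$, and fixes the other cubes. So the $t+1$ disjoint events ``$A_i(x,z)$ is the only one of these sets of size at most $p/2$'' are equally likely. Therefore
\begin{equation}\label{exc}
\Pr((x,z)\mbox{ is exceptional})\le\frac1{t+1}=\frac\varepsilon4.
\end{equation}

Now reveal $\Sigma$, and then the rows $f(x,\cdot)\in\mathcal A_{k_2}(\F_p)$ for $x\in\{1,2,3\}^{k_1}$ in lexicographic order. These rows determine $f$. Let $x$ be typical and let $y\in Q_0(x)$. By the zero-sum conditions,
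\[
(-1)^{\mathrm{dist}(x,y)}f(y,z)=\sum_{y'}f(y',z),
\]
where $y'$ runs over the points obtained from $y$ by replacing each $4$ with $1$, $2$ or $3$. One of these points is $x$, and the others precede $x$. Thus $A_0(x,z)=f(x,z)+E$, where the set $E$ is determined by the earlier rows. In particular, it is known whether $(x,z)$ is exceptional before row $x$ is revealed.

Suppose that $(x,z)$ is not exceptional. Then either $f(x,z)$ lies in a known set $A_i(x,z)$ of size at most $p/2$, or $|E|>p/2$ and $f(x,z)\notin-E$. In both cases $f(x,z)$ is not wide, conditionally on $\Sigma$ and the earlier rows.

By Lemma \ref{decay}, \eqref{param} and \eqref{exc}, the conditional entropy of a typical row is therefore at most $3\varepsilon\cdot3^{k_2}\log p$. That of an atypical row is at most $3^{k_2}\log p$. Adding \eqref{side}, we obtain
\[
\Ent(f)\le(\varepsilon+3\varepsilon+\varepsilon)\,3^k\log p=\frac{3^k\log p}{10}.\qedhere
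\]
\end{proof}

\vspace{6mm}
\noindent{\Large\bf References}
\vspace{2mm}

{\setlength{\parindent}{0pt}\setlength{\parskip}{2mm}

Aaronson, J., Groenland, C., Johnston, T., 2021. Cyclically covering subspaces in $\F_2^n$. Journal of Combinatorial Theory, Series A 181, 105436.

Bartholdi, L., Hann-Caruthers, W., Josyula, M., Tamuz, O., Yariv, L., 2021. Equitable voting rules. Econometrica 89, 563--589.

Bazzi, L.M.J., Mitter, S.K., 2006. Some randomized code constructions from group actions. IEEE Transactions on Information Theory 52, 3210--3219.

Bubboloni, D., Gori, M., 2015. Symmetric majority rules. Mathematical Social Sciences 76, 73--86.

Bubboloni, D., Gori, M., 2016. Resolute refinements of social choice correspondences. Mathematical Social Sciences 84, 37--49. arXiv:1506.06069.

Cameron, P.J., Ellis, D., Raynaud, W., 2019. Smallest cyclically covering subspaces of $\F_q^n$, and lower bounds in Isbell's conjecture. European Journal of Combinatorics 81, 242--255.

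Cameron, P.J., Frankl, P., Kantor, W.M., 1989. Intersecting families of finite sets and fixed-point-free 2-elements. European Journal of Combinatorics 10, 149--160.

Cameron, P.J., Neumann, P.M., Teague, D.N., 1982. On the degrees of primitive permutation groups. Mathematische Zeitschrift 180, 141--149.

Dhar, M., Mittal, K., Thomas, C., 2026. Existence of fair resolute voting rules. arXiv:2602.13894.

Elliott, P.D.T.A., 1979. {\it Probabilistic Number Theory I}. Springer, New York.

Fein, B., Kantor, W.M., Schacher, M., 1981. Relative Brauer groups II. Journal f\"ur die reine und angewandte Mathematik 328, 39--57.

Harper, S., 2026. Permutation groups, derangements and connections. arXiv:2611.21894.

Isbell, J.R., 1960. Homogeneous games II. Proceedings of the American Mathematical Society 11, 159--161.

Kane, D., Tao, T., 2017. A bound on partitioning clusters. Electronic Journal of Combinatorics 24, P2.31.

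Li, Y., Yuan, P., 2026. Cyclic codes and cyclically covering subspaces over finite fields. arXiv:2607.02239.

Moulin, H., 1983. {\it The Strategy of Social Choice}. North-Holland, Amsterdam.

Tao, T., 2010. Sumset and inverse sumset theory for Shannon entropy. Combinatorics, Probability and Computing 19, 603--639.

Wang, X., Shi, M., 2026. Cyclic codes and cyclically covering subspaces. arXiv:2607.24351.

Xia, L., 2022. Most equitable voting rules. arXiv:2205.14838.

}

\end{document}
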